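\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sd}{\mathsf{d}}
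\newcommand{\eps}{\varepsilon}

\title{Long-Time Discretization Error of Fourier Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier Neural Operators (FNOs) that emulate weather or turbulence are applied to their own output many times and are judged by the statistics of the resulting rollout. For a fixed number of layers and data of regularity $s$, a smooth FNO is known to differ from its implementation at grid resolution $N$ by $O(N^{-s})$. This bound gives no information about long rollouts. We determine the exact order of the discretization error in the long-time statistics of smooth FNOs with bounded output whose layers are forced by Gaussian random fields of regularity $s>1$ and any positive amplitude. Apart from one degenerate case, the order is $\min\{s,\kappa\}$, where $\kappa\in[0,\infty]$ is the point at which a moment Lyapunov exponent of the pointwise part of the network becomes positive. The Fourier weights are arbitrary, and the dynamics may be chaotic. If the pointwise part contracts, the order $s$ holds uniformly in time. On the other hand, a one-channel $\tanh$ network can have order close to one however smooth the data are, and there are analytic networks whose long-time error does not tend to zero under grid refinement.
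\end{abstract}

\section{Introduction}\label{sec:intro}

A Fourier Neural Operator (FNO) is a map between function spaces whose layers combine a pointwise affine map, a convolution with finitely many Fourier modes, and an activation \cite{li21}. One of its main uses is as a time stepper. An emulator of weather or turbulence is trained to advance the state by one step and is then applied repeatedly to its own output \cite{pathak,li22,bonev}. The trajectories of such a \emph{rollout} are often chaotic, so the object of interest is its long-time statistics, or \emph{climate}.

An FNO is defined on a continuum but is run on a grid with $N$ points in each direction. Lanthaler, Stuart and Trautner \cite{lst} proved that, for smooth activations and inputs in $H^s$ with $s>d/2$, the two versions differ after $t$ layers by at most $C(t)N^{-s}$. Their proof uses the fact that each layer preserves Sobolev regularity. The constant it gives grows like $\exp(Ct^2)$, and for chaotic dynamics no bound on trajectories can be expected to hold uniformly in $t$. This leaves open the question that matters for an emulator. Does the climate of the implemented model converge as the grid is refined, and is the order still $s$?

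We answer this question for rollouts with noise. A Gaussian random field $\zeta_{t+1}$ of regularity $s$, with arbitrarily small amplitude, is added to the bias of each layer. This is a simple form of the noise injection used in probabilistic emulators \cite{bonev,lang}. Without noise, convergence can fail for the trivial reason that there are several equilibria (Remark \ref{rem:scope}). If $v_t$ is the input to layer $t$, we split its pre-activation as
\begin{equation}\label{eq:split}
z_{t+1}(x)=\underbrace{W_tv_t(x)}_{\text{pointwise part}}+\underbrace{(\cK_tv_t)(x)+b_t(x)+\zeta_{t+1}(x)}_{\text{drive}}.
\end{equation}
Let $\Lambda(p)$ be the exponential growth rate of the $p$th moment of the product of the Jacobians of the pointwise parts along a rollout. Our main theorem says that, for $0<p<s$, the long-time error is $O(N^{-p})$ if $\Lambda(p)<0$ and is not $O(N^{-p})$ if $\Lambda(p)>0$.

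The mechanism is the following. Two points at distance $1/N$ receive drives that differ by about $1/N$. Their states separate to order one when a Jacobian product reaches size $N$, which has probability about $N^{-\kappa}$, where $\Lambda(\kappa)=0$. These rare events create structure below the grid scale. Thus the regularity that is preserved by each layer can be lost in the long-time limit.

\subsection{Contributions}
The results of the paper are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item We prove matching upper and lower bounds on the order of the long-time discretization error. The order is $\min\{s,\kappa\}$, with no restriction on the Fourier weights.
\item We give a condition on finitely many steps of the network that implies an error bound uniform over all times. We also show that, when $\kappa>0$, the climate is unique and is approached at an exponential rate independent of the grid.
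\item We exhibit smooth FNOs with order $s$, with order close to one, and with no convergence at all.
\end{enumerate}
Section \ref{sec:notation} defines the rollout, the error and the exponent. Section \ref{sec:main} states (C1) and (C2), Section \ref{sec:examples} proves (C3), and Section \ref{sec:conc} concludes. The remaining proofs are in the appendices.

\subsection{Related work}
Convergence of neural operators under grid refinement was formulated in \cite{kovachki} and quantified for FNOs in \cite{lst}. Bendahi et al.\ \cite{bendahi} treat state space layers and less regular activations, and Bartolucci et al.\ \cite{bartolucci} characterize operators that are free of aliasing. These works do not address long-time statistics. McCabe et al.\ \cite{mccabe} connect the instability of rollouts to aliasing, and recent analyses of rollout error use Lipschitz constants \cite{shikhman} or the eigenvalues of the full Jacobian \cite{ainslie}. To our knowledge, the order of convergence of the climate of a neural operator under grid refinement has not been determined before.

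Several ingredients come from the theory of stochastic dynamics. Combining a finite-time error bound with geometric ergodicity is the method of Shardlow and Stuart \cite{shardlow}; see \cite{glatt} for the stochastic Navier--Stokes equations. Our mixing argument uses the asymptotic coupling method of \cite{ems,hms,bks}, together with a form of synchronization by noise \cite{fgs}. For the Navier--Stokes equations, viscosity damps the small scales. An FNO has no such damping, and this is why the order can drop.

The zero of a moment Lyapunov exponent \cite{arnold} governs the tails of random linear recursions \cite{kesten} and the two-point motion of stochastic flows \cite{baxendale}. The closest idea to ours is due to Kuramoto and Nakao \cite{kuramoto}. They explained power-law spatial correlations in nonlocally coupled oscillators and maps by a heuristic multiplicative model with a given random forcing, which is the mechanism described above. The difficulty in a proof is that the drive is produced by the solution itself, and rare events of the two are correlated. We handle this with a localized change of measure (Lemma \ref{lem:local}) and a bound on Jacobian products near an orbit (Lemma \ref{lem:tube}). No irreducibility or invertibility of the Jacobians is needed.

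\section{Notation}\label{sec:notation}

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the induced matrix norm. The torus is $\Td=\R^d/\mathbb{Z}^d$, and $C^\varsigma$ denotes its H\"older spaces. Let $\mu_N$ be the uniform probability measure on the grid $N^{-1}\mathbb{Z}^d/\mathbb{Z}^d$, and let $\mu_\infty$ be Lebesgue measure. Trigonometric interpolation on the grid is denoted by $I_N$; for even $N$ we take its real part. Constants $C,c>0$ may change from line to line. They depend on the network, the noise and fixed exponents, but not on $N$, on time, on position or on the initial state.

\begin{definition}[Fourier Neural Operator]
An FNO with $T$ layers is the map
\[
\Psi=\cQ\circ\mathsf{L}_{T-1}\circ\dots\circ\mathsf{L}_0\circ\cP,\qquad \mathsf{L}_tv=\sigma_t(W_tv+\cK_tv+b_t).
\]
The lifting $\cP:\R^{d_u}\to\R^{d_0}$, the projection $\cQ:\R^{d_T}\to\R^{d_u}$ and the matrices $W_t\in\R^{d_{t+1}\times d_t}$ act pointwise, and the scalar activations $\sigma_t$ act on each component. We have $\cK_t=\cK_t^\infty$, where
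\[
(\cK_t^Nv)(x)=\int_{\Td}\Gamma_t(x-y)v(y)\,\mu_N(dy)
\]
and $\Gamma_t$ is a real matrix-valued trigonometric polynomial of degree at most $K$ in each variable. For finite $N>2K$, $N\ge2$, replacing $\cK_t$ by $\cK_t^N$ and restricting to the grid gives the usual FFT implementation.
\end{definition}

Fix $s>1$ and an amplitude $\tau>0$. Let $\zeta_1,\zeta_2,\dots$ be independent random fields whose components are independent centered Gaussian fields with covariance $\tau^2(1-\Delta)^{-s-d/2}$. They lie in $H^\varsigma$ and $C^\varsigma$ for every $\varsigma<s$. Their Cameron--Martin space $\cH$ is $H^{s+d/2}$ with an equivalent norm. We write $\cF_t$ for the $\sigma$-algebra generated by the initial state and $\zeta_1,\dots,\zeta_t$.

\begin{definition}[Rollout]
Extend the layers periodically in $t$ with period $T$. Put $g=\cQ\circ\sigma_{T-1}$. Let $\phi_t=\cP\circ g$ if $T$ divides $t$, and $\phi_t=\sigma_{t-1}$ otherwise. The rollout from a continuous field $z_0:\Td\to\R^{d_T}$ is
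\begin{equation}\label{eq:rollout}
z_{t+1}(x)=f_t(z_t(x))+\beta_{t+1}(x),\qquad f_t=W_t\phi_t,\qquad \beta_{t+1}=\cK_tv_t+b_t+\zeta_{t+1},
\end{equation}
where $v_t=\phi_t(z_t)$. Its outputs are $u_n=g(z_{nT})$. The rollout at resolution $N$, written $z_t^N$, $v_t^N$, $u_n^N$, uses $\cK_t^N$ in place of $\cK_t$.
\end{definition}

Thus $u_{n+1}$ is obtained by applying $\Psi$, with noisy biases, to $u_n$. Every continuous input gives a state of the form $g(z)$ after one step, so the form of $u_0$ is no restriction at long times. The field $u_n^N$ is defined at all $x$, but $I_Nu_n^N$ depends only on the computation on the grid.

For a random continuous field $U$, put $[U]=\sup_x\E|U(x)|$. We compare the laws of two such fields by
\[
\sD(U,U')=\inf\,[U-U'],
\]
where the infimum is over all couplings. This distance satisfies the triangle inequality by the gluing lemma. It dominates the Wasserstein distance $\mathsf W_1$ with cost $\|\cdot\|_{L^1(\Td)}$, and hence the error in the mean of every observable that is $1$-Lipschitz on $L^1$.

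\begin{definition}[Long-time discretization error]
We set
\[
\cE(N)=\limsup_{n\to\infty}\ \sup_{z_0}\ \sD(u_n,I_Nu_n^N).
\]
Its \emph{order} is $\sup\{p>0:\cE(N)=O(N^{-p})\}$. Here and below, $\sup\emptyset=0$.
\end{definition}

\begin{definition}[Pointwise moment Lyapunov exponent]
For $j\le k$ let
\[
J_{j,k}(x)=Df_{k-1}(z_{k-1}(x))\cdots Df_j(z_j(x)),
\]
with $J_{j,j}$ the identity. For $p>0$ put
\[
\sM_n(p)=\lim_{m\to\infty}\ \sup_{z_0,x}\E\|J_{mT,(m+n)T}(x)\|^p,\qquad
\Lambda(p)=\limsup_{n\to\infty}\frac1n\log\sM_n(p),
\]
and $\kappa=\sup\{p>0:\Lambda(p)<0\}\in[0,\infty]$.
\end{definition}

The limit in $m$ exists because the sequence is nonincreasing, by the Markov property. The Fourier weights do not appear as factors in $J_{j,k}$; they affect $\Lambda$ only through the law of the rollout. By H\"older's inequality, $\Lambda$ is convex and $\Lambda(p)/p$ is nondecreasing. Hence
\begin{equation}\label{eq:signs}
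\Lambda(p)<0\quad\text{for }0<p<\kappa,\qquad \Lambda(p)>0\quad\text{for }p>\kappa,
\end{equation}
unless $\Lambda$ vanishes identically on an interval $(0,p_0]$. We call that exceptional case \emph{degenerate}.

\section{Main results}\label{sec:main}

\begin{assumptions}\label{ass}
The FNO satisfies the following.
\begin{enumerate}[label=(A\arabic*)]
\item The maps $\cP,\cQ,\sigma_t$ are smooth, and each of their derivatives of order at least one is bounded. The biases $b_t$ are smooth functions on $\Td$.
\item The map $g$ is bounded and is not constant.
\item $\sigma_0'(y)\to0$ as $y\to-\infty$.
\end{enumerate}
\end{assumptions}

The GeLU, SiLU, softplus and $\tanh$ activations satisfy (A1) and (A3). The bound in (A2) keeps the rollout from escaping to infinity; it holds if $\cQ$ ends with a $\tanh$. Nothing is assumed about the matrices $W_t$ or the kernels $\Gamma_t$.

\begin{theorem}\label{thm:main}
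Let Assumptions \ref{ass} hold, and let $p>0$.
\begin{enumerate}[label=(\roman*)]
\item If $p<s$ and $\Lambda(p)<0$, then $\cE(N)\le CN^{-p}$.
\item If $p>s$ or $\Lambda(p)>0$, then $\limsup_{N\to\infty}N^p\cE(N)=\infty$.
\end{enumerate}
In particular, outside the degenerate case, the order of the long-time discretization error is exactly
\[
\min\{s,\kappa\}.
\]
\end{theorem}

The last assertion follows from (i), (ii) and \eqref{eq:signs}. The next theorem also covers the transient. Its hypothesis involves only finitely many steps of the network.

\begin{theorem}\label{thm:uniform}
Let Assumptions \ref{ass} hold and let $0<p<s$. Suppose that $\sup_{z_0,x}\E\|J_{0,n_0T}(x)\|^p<1$ for some $n_0\ge1$. Then, for every bounded set $\cA\subset C^s$,
\[
\sup_{n\ge0}\ \sup_{z_0\in\cA}\ \sD(u_n,I_Nu_n^N)\le C_{\cA}N^{-p}.
\]
\end{theorem}

\begin{corollary}\label{cor:climate}
Let Assumptions \ref{ass} hold and let $\kappa>0$. For all large $N$, the laws of $u_n$ and $u_n^N$ converge in $\mathsf W_1$ as $n\to\infty$ to limits independent of $z_0$, with error at most $Ce^{-cn}$. Let $\pi$ and $\pi_N$ be the limit laws of $u_n$ and $I_Nu_n^N$. Then $\mathsf W_1(\pi,\pi_N)\le\cE(N)$. If the biases are constant, the order of $\mathsf W_1(\pi,\pi_N)$ is exactly $\min\{s,\kappa\}$.
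\end{corollary}

\begin{remark}\label{rem:scope}
The noise cannot simply be removed. The FNO $u\mapsto\tanh(2\int u)$ has no pointwise part, so $\kappa=\infty$. Without noise, an initial state with positive mean and negative grid mean sends the two rollouts to different constants, and $\cE(N)\ge c$ for every $N$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main}(ii) applies to any random trigonometric polynomial of degree at most $N/2$ in place of $I_Nu_n^N$. Hence no dealiased implementation with such an output approximates the continuum rollout at a higher order. The error at the grid points alone obeys the upper bounds but may be smaller.
\end{remark}

Both the upper and the lower bound involving $\kappa$ rely on the following lemma. It says that a small change of the drive near one point changes the probability of any event, however rare, by at most a constant factor and a power arbitrarily close to one. It requires no stability of the dynamics.

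\begin{lemma}\label{lem:local}
Let Assumptions \ref{ass} hold, and let $z$ be a continuum rollout with drive $\beta$. Let $I=\{t_0,\dots,t_0+\ell\}$, with $t_0\ge1$ and $\ell$ sufficiently large. For $t\in I$, let $\psi_t$ be an $\cF_{t-1}$-measurable field, supported in a fixed ball of radius $1/\ell$, with $\|\psi_t\|_{\cH}\le1/\ell$. Define $z'_t=z_t$ for $t<t_0$, and
\[
z'_t=f_{t-1}(z'_{t-1})+\beta_t+\psi_t,\qquad t\in I.
\]
Then, for every $\theta\in(0,1)$ and every measurable set $A$ of paths up to time $t_0+\ell$,
\[
\Pb(z'\in A)\le C_\theta\,\Pb(z\in A)^\theta .
\]
\end{lemma}

\section{Examples}\label{sec:examples}

This section shows that all three regimes occur. In each example the kernels, the biases, the regularity $s>1$ and the amplitude $\tau>0$ are arbitrary and fixed.

\subsection{A contracting pointwise part}
Suppose that $\prod_{t<T}\sup_y\|Df_t(y)\|<1$. Then $\kappa=\infty$, and Theorem \ref{thm:uniform} holds for every $p<s$. This can be enforced by making a single matrix $W_t$ small. The Fourier weights remain free, so $\Psi$ itself need not be a contraction.

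\subsection{Loss of order in a single channel}
Take $T=1$, one channel, $\sigma_0=\tanh$, and $\cP,\cQ$ equal to the identity:
\begin{equation}\label{eq:ex1}
u_{n+1}=\tanh(\omega u_n+\cK u_n+b+\zeta_{n+1}).
\end{equation}

\begin{proposition}
For \eqref{eq:ex1} and each $p>0$, we have $\Lambda(p)=(p-1)\log\omega+O(1)$ as $\omega\to\infty$. Hence the order tends to $1$, whatever the value of $s$.
\end{proposition}

\begin{proof}
In this section, constants depend on $\omega$ only where indicated. Let $\omega\ge1$, $f(y)=\omega\tanh y$ and $y_t=z_t(x)$. Given $\cF_t$, the variable $y_{t+1}$ is Gaussian with fixed variance and mean $f(y_t)+O(1)$. Its conditional density at $y$ is at least $c$ if $|y-f(y_t)|\le2$, and is always at most $Ce^{p|y|-p|f(y_t)|}$.

On the interval $|y|\le1/\omega$ we have $|f|\le1$ and $f'\ge\omega/3$. The orbit enters this interval in one step with probability at least $c_\omega$, and stays for each further step with conditional probability at least $c/\omega$. Thus $\sM_n(p)\ge c_\omega(c\,\omega^{p-1})^n$.

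Conversely, $f'(y)\le4\omega e^{-2|y|}$. Integrating against the upper bounds on the conditional densities gives
\[
\sM_n(p)\le C_\omega\Big(C\omega^p\int_\R e^{-p|y|-p\omega|\tanh y|}\,dy\Big)^{n-1}\le C_\omega(C\omega^{p-1})^{n-1}.\qedhere
\]
\end{proof}

\subsection{Failure of convergence}
Now take $W_0=1$ and use the lifting $\cP(y)=\sin(\omega y)$:
\begin{equation}\label{eq:ex2}
u_{n+1}=\tanh\big(\sin(\omega u_n)+\cK\sin(\omega u_n)+b+\zeta_{n+1}\big).
\end{equation}

\begin{proposition}
For \eqref{eq:ex2} with $\omega$ large, $\Lambda(p)>0$ for all $p>0$, and $\inf_N\cE(N)>0$.
\end{proposition}

\begin{proof}
Here $f(y)=\sin(\omega\tanh y)$. Given $\cF_{t-1}$, the variable $z_t(x)$ is Gaussian with fixed variance and bounded mean, so $\tanh z_t(x)$ has a bounded density. Therefore $\E\log|f'(z_t(x))|\ge\log\omega-C$. Jensen's inequality gives $\Lambda(p)\ge p(\log\omega-C)$.

For the second claim, let $x,x'$ be at a small distance $h$. Write the values of $z_t$ at these points as $m_t\pm\rho_t/2$, and put $F_t=f(m_t+\rho_t/2)-f(m_t-\rho_t/2)$. Given $\cF_{t-1}$, the variables $m_t$ and $\rho_t$ are independent Gaussians, because the noise has the same variance at both points. The first has bounded mean and variance of order one. The second has mean $F_{t-1}+O(h)$ and standard deviation of order $h$, since $s>1$. With $q=1/8$ and $X_t=(h+|F_t|)^{-q}$, it follows that $\E(|\rho_t|^{-q}\mid\cF_{t-1})\le CX_{t-1}$.

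We have $F_t=2\cos(\omega a)\sin(\omega a')$, where
\[
a=\frac{\sinh2m_t}{\cosh2m_t+\cosh\rho_t},\qquad a'=\frac{\sinh\rho_t}{\cosh2m_t+\cosh\rho_t}.
\]
Condition on $\cF_{t-1}$ and on $\rho_t$, with $|\rho_t|\le3$. Then $a$ has a bounded density, so $\E|\cos\omega a|^{-2q}\le C$. If $|\rho_t|\le1/\omega$, then $|\sin\omega a'|\ge c\,\omega|\rho_t|e^{-2|m_t|}$. If $1/\omega\le|\rho_t|\le3$, then $|\sin\omega a'|\ge c_\omega e^{-2|m_t|}$ for $m_t$ outside a compact set, and its zeros in $m_t$ have order at most two. Since $2q<1/2$, compactness gives $\E|\sin\omega a'|^{-2q}\le C_\omega$ in this range. Finally, $|\rho_t|>3$ has probability at most $Ce^{-c/h^2}$, and $X_t\le h^{-q}$ always. The Cauchy--Schwarz inequality now yields
\[
\E X_t\le C\omega^{-q}\,\E X_{t-1}+C_\omega .
\]
For large $\omega$ we obtain $\limsup_t\E X_t\le2C_\omega$, uniformly in small $h$. Since $|F_t|\le\omega|u_t(x)-u_t(x')|$, Markov's inequality gives $\liminf_t\E|u_t(x)-u_t(x')|\ge c_\omega$ for all small $h$. For fixed $N$, the fields $I_Nu_t^N$ have a deterministic Lipschitz bound. Letting $h\to0$ gives $2\cE(N)\ge c_\omega$.
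\end{proof}

\section{Conclusions}\label{sec:conc}

For a fixed number of layers, smooth activations let an FNO inherit the convergence order of its data. For long noisy rollouts, the order is also limited by the moments of the pointwise Jacobian products, and Theorem \ref{thm:main} identifies this limit exactly. Making the pointwise part contracting restores the full order without constraining the Fourier weights.

The results have limits. They require noise in every layer, and the constants are not controlled as its amplitude tends to zero. They determine the exponent of the error but not factors $N^{o(1)}$. We do not know whether the degenerate case can occur, and we have not measured $\kappa$ for trained emulators.

\appendix
\section*{Appendices}
Assumptions \ref{ass} hold throughout. We fix $B\ge2$ such that $\|Df_t\|\le B$ everywhere.

\section{Interpolation and a priori bounds}

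We first record the classical direct and inverse estimates of trigonometric approximation \cite{devore} for the norm $[\cdot]$. The Lebesgue constant of $I_N$ is $O((\log N)^d)$, so
\begin{equation}\label{eq:lebesgue}
[I_NU]\le C(\log N)^d[U].
\end{equation}
Let $\varphi$ be a real even Schwartz function whose Fourier transform equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Put $\varphi_N(h)=N^d\varphi(Nh)$ and $V_NU=\varphi_N*U$. Let $\Delta_hU(x)=U(x+h)-U(x)$.

\begin{lemma}\label{lem:approx}
Fix an integer $r\ge1$ and $\eps>0$. For random continuous fields $U,U'$,
\begin{enumerate}[label=(\alph*)]
\item $[U-V_NU]\le C\,\sD(U,I_NU')$;
\item $[U-I_NU]\le C(\log N)^d\big(\sup_{|h|\le N^{\eps-1}}[\Delta_h^rU]+N^{-s}[U]\big)$;
\item $[\Delta_h^rU]\le C2^{-jr}[U]+C\sum_{i=0}^j2^{(i-j)r}[U-V_{2^i}U]$ if $|h|=2^{-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convolution with a function multiplies $[\cdot]$ by at most the $L^1$ norm of that function. Part (a) therefore follows from $U-V_NU=(1-V_N)(U-I_NU')$.

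For (b), put $U_1=(-1)^r\int\Delta_h^rU\,\varphi_{N/4}(h)\,dh$. Then $U-U_1$ is a trigonometric polynomial of degree at most $N/4$, so $U-I_NU=U_1-I_NU_1$. Apply \eqref{eq:lebesgue}, split the integral at $|h|=N^{\eps-1}$, and use the rapid decay of $\varphi$.

For (c), a random trigonometric polynomial $P$ of degree at most $2^i$ satisfies $P=V_{2^{i+1}}P$. Hence $[\Delta_h^rP]\le C(2^i|h|)^r[P]$. Apply this to the polynomial terms in
\[
U=V_1U+\sum_{i=1}^j(V_{2^i}-V_{2^{i-1}})U+(U-V_{2^j}U).\qedhere
\]
\end{proof}

Next, fix $\varsigma\in(1,s)$. Since the kernels are smooth,
\begin{equation}\label{eq:kernel}
\|\cK_t^Nv\|_{\cH}+\|\cK_t^Nv\|_{C^\varsigma}\le C\|v\|_{L^1(\mu_N)},\qquad N\le\infty.
\end{equation}
The field $v_t$ is bounded by a constant whenever $T$ divides $t$, and each layer is Lipschitz in the supremum norm. Fernique's theorem \cite{bogachev} gives Gaussian tails for $\|\zeta_t\|_{C^\varsigma}$. Hence, at every resolution,
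\begin{equation}\label{eq:tails}
\Pb\big(\|v_t\|_\infty+\|\beta_{t+1}\|_{C^\varsigma}>R\big)\le Ce^{-cR^2},\qquad R>0.
\end{equation}
Finally, let $mT<k\le(m+1)T$. If two sequences of vectors satisfy $y_{t+1}=f_t(y_t)+a_{t+1}$ and $y'_{t+1}=f_t(y'_t)+a'_{t+1}$ for $mT\le t<k$, then
\begin{equation}\label{eq:period}
|y_k-y_k'|\le C|g(y_{mT})-g(y'_{mT})|+C\max_{mT<t\le k}|a_t-a_t'|.
\end{equation}
The first term on the right is at most $C\min\{1,|y_{mT}-y'_{mT}|\}$.

\section{Changes of the noise}

\begin{lemma}\label{lem:girsanov}
Let $z_0$ be independent of $\zeta=(\zeta_1,\dots,\zeta_k)$. For $t\le k$, let $\eta_t$ be $\cH$-valued and $\cF_{t-1}$-measurable.
\begin{enumerate}[label=(\alph*)]
\item The total variation distance between the laws of $(z_0,\zeta+\eta)$ and $(z_0,\zeta)$ is at most $\sum_t\E\|\eta_t\|_{\cH}$.
\item If $\sum_t\|\eta_t\|_{\cH}^2\le1$, then $\Pb((z_0,\zeta+\eta)\in A)\le C_\theta\Pb((z_0,\zeta)\in A)^\theta$ for every measurable $A$ and $\theta\in(0,1)$.
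\end{enumerate}
The same bounds hold for the rollouts generated by these data.
\end{lemma}

\begin{proof}
Put $L_t=\exp(-\langle\eta_t,\zeta_t\rangle_{\cH}-\frac12\|\eta_t\|_{\cH}^2)$ and $L=\prod_tL_t$. The pairing is the Paley--Wiener integral; given $\cF_{t-1}$, it is centered Gaussian with variance $\|\eta_t\|_{\cH}^2$. Apply the Cameron--Martin theorem \cite{bogachev} conditionally at each time. It shows that the law of $(z_0,\zeta+\eta)$ under $L\,d\Pb$ is the law of $(z_0,\zeta)$ under $\Pb$.

The distance in (a) is therefore at most $\E(1-L)_+\le\sum_t\E(1-L_t)_+$. The conditional mean of $(1-L_t)_+$ is the total variation distance between two unit Gaussians whose means differ by $\|\eta_t\|_{\cH}$. It is at most $\|\eta_t\|_{\cH}$.

For (b), let $q=\theta/(1-\theta)$. H\"older's inequality gives the claim with the constant $(\E L^{-q})^{1-\theta}$, and $\E L^{-q}\le e^{q(q+1)/2}$.
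\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The process $z'$ is the rollout generated by the noise $\zeta+\eta$, where $\eta_t=0$ for $t<t_0$ and
\[
\eta_t=\psi_t+\cK_{t-1}\big(\phi_{t-1}(z_{t-1})-\phi_{t-1}(z'_{t-1})\big),\qquad t\in I.
\]
The recursion defining $z'$ is pointwise, so $z'=z$ outside the ball. Inside it, $|z'_t-z_t|\le C$ by \eqref{eq:period}. Hence \eqref{eq:kernel} gives $\|\eta_t\|_{\cH}\le\ell^{-1}+C\ell^{-d}$. For large $\ell$ we have $\sum_t\|\eta_t\|_{\cH}^2\le1$, and Lemma \ref{lem:girsanov}(b) applies.
\end{proof}

\section{Synchronization and mixing}

\begin{lemma}\label{lem:mixing}
Suppose that $\kappa>0$. There is $N_0$ such that the following hold at every resolution $N_0\le N\le\infty$, which we omit from the notation. Let $z,z'$ be rollouts from $z_0,z'_0$, with outputs $u,u'$.
\begin{enumerate}[label=(\alph*)]
\item If $y_0=z_0'$ and $y_{t+1}=f_t(y_t)+\beta_{t+1}$, where $\beta$ is the drive of $z$, then $[y_t-z_t]\le Ce^{-ct}$ for $t\ge1$.
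\item $\sD(u_n,u_n')\le Ce^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: contraction of a small moment in the continuum.}
Choose $p,n$ with $\sM_n(p)<1/4$, and set
\[
X_i=\log\max\{\|J_{inT,(i+1)nT}(x)\|^p,1/4\}.
\]
These variables are uniformly bounded. By Jensen's inequality, $\E X_i\le-\log2$ for all large $i$, uniformly in $z_0,x$. For some $i_1$, the bounded variable $X=\sum_{i<i_1}X_i$ therefore has $\E X\le-1$. Hence $\E e^{\theta X}\le1-\theta/2$ for small $\theta>0$. Put $q=\theta p$, with $\theta$ so small that $q\le1$. Iterating by the Markov property gives a multiple $t_1\ge2$ of $T$ such that
\[
\sup_{z_0,x}\E\|J_{0,t_1}(x)\|^q\le1/4.
\]

\emph{Step 2: the same bound on fine grids.}
Partition the torus into grid cells, and let $\bar y$ be the grid point of the cell containing $y$. Given $z_0$ and $x$, choose a continuous $\tilde z_0$ with $\tilde z_0(x)=z_0(x)$, and with $\tilde z_0(y)=z_0(\bar y)$ outside a set of measure $1/N$. Let $\tilde z$ be the continuum rollout from $\tilde z_0$, with the same noise as $z^N$. Put
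\[
a_t=|\tilde v_t(x)-v_t^N(x)|+\int|\tilde v_t(y)-v_t^N(\bar y)|\,dy.
\]
Then $a_0\le C/N$, because $\phi_0$ is bounded. By \eqref{eq:rollout},
\[
a_{t+1}+|\tilde z_{t+1}(x)-z^N_{t+1}(x)|\le Ca_t+\frac CN\big(1+\|v_t^N\|_\infty+\|\zeta_{t+1}\|_{C^1}\big).
\]
So $\E|\tilde z_t(x)-z_t^N(x)|\le C/N$ for $t\le t_1$. The product $J_{0,t_1}$ is Lipschitz in these values. Thus the bound of Step 1 holds, with $1/2$ in place of $1/4$, at all resolutions $N\ge N_0$.

\emph{Step 3: proof of (a).}
Let $\rho_t=|y_t(x)-z_t(x)|$. Taylor's theorem gives $\rho_{t_1}\le(\|J_{0,t_1}(x)\|+C\rho_0)\rho_0$. Hence there is $\rho_*\in(0,1)$ such that $\E\rho_{t_1}^q\le\frac34\rho_0^q$ whenever $\rho_0\le\rho_*$.

For larger distances, let $\Omega_R$ be the event that all components of $\zeta_1$ are at most $-R$ everywhere. It has positive probability, because the mean of each component is a nondegenerate Gaussian independent of the other Fourier modes. Both $y_1$ and $z_1$ are within $C$ of $\zeta_1$. By (A3), if $R$ is large, then $\sigma_0(y_1)-\sigma_0(z_1)$ is so small on $\Omega_R$ that $\rho_{t_1}\le\rho_*/2$.

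In both cases, the function $\Phi(\rho)=\min\{\rho,\rho_*\}^q$ satisfies $\E\Phi(\rho_{t_1})\le e^{-c}\Phi(\rho_0)$. Iterating and using \eqref{eq:period}, we obtain for $i,t\ge0$
\begin{equation}\label{eq:sync}
\E\Phi(\rho_{it_1})\le e^{-ci}\Phi(\rho_0),\qquad
\E\rho_{t+1}+\E|\phi_t(y_t(x))-v_t(x)|\le Ce^{-ct}\Phi(\rho_0).
\end{equation}
This proves (a).

\emph{Step 4: proof of (b).}
Put $\sd(z_0,z_0')=\int\Phi(|z_0-z_0'|)\,d\mu_N$. The process $y$ is the rollout from $z_0'$ generated by the noise $\zeta_{t+1}+\cK_t^N(v_t-\phi_t(y_t))$. By \eqref{eq:kernel}, \eqref{eq:sync} and Lemma \ref{lem:girsanov}(a), on any finite time interval we can couple $(z,y)$ with $z'$ so that
\begin{equation}\label{eq:couple}
\Pb(y\ne z')\le C_1\sd(z_0,z_0').
\end{equation}
The constant $C_1$ does not depend on the interval.

Let $\sd_1=\min\{1,4C_1\sd\}$, and choose $t_2=it_1$ so that $e^{-ci}\le1/4$ in \eqref{eq:sync}. If $\sd_1(z_0,z_0')<1$, this coupling gives
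\[
\E\sd_1(z_{t_2},z'_{t_2})\le4C_1\E\sd(z_{t_2},y_{t_2})+\Pb(y\ne z')\le\tfrac12\sd_1(z_0,z_0').
\]
If $\sd_1(z_0,z'_0)=1$, use the same noise for $z$ and $z'$. As in Step 3, $\sd_1(z_{t_2},z'_{t_2})\le1/2$ on $\Omega_R$ for large $R$. Thus the mean of $\sd_1$ contracts by a fixed factor in either case.

Concatenate these couplings up to the last multiple of $t_2$ before $nT/2$. At that time $\E\sd_1\le Ce^{-cn}$. On the remaining interval use \eqref{eq:couple} once. It fails with probability at most $Ce^{-cn}$. Part (a) and the boundedness of $g$ give (b).
\end{proof}

By conditioning, the lemma also applies to random states at any starting time divisible by $T$.

\section{Jacobian products near an orbit}\label{app:tube}

Fix $\eps>0$ and an integer $r\ge1$. Let $I=\{t_0,\dots,t_0+\ell\}$, with $t_0\ge1$ and $\ell$ large, and put $\delta=e^{-\eps\ell}$. We regard a sequence $w=(w_t)_{t\in I}$ as a point of $\R^\nu$, where $\nu\le C\ell$. For $j\le k$ in $I$, define
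\[
\sJ_{j,k}(w)=Df_{k-1}(w_{k-1})\cdots Df_j(w_j),\qquad \sJ(w)=\max_{j\le k}\|\sJ_{j,k}(w)\|\ge1.
\]
Here the $w_t$ are independent variables. We call $\{w':|w'-w|\le\delta\}$ the \emph{tube} around $w$, and set
\[
S(w)=\max_{j\le k}\ \max_{|\alpha|_1\le r}\ \sup_{|w'-w|\le\delta}\ \delta^{|\alpha|_1}\|\partial^\alpha\sJ_{j,k}(w')\|.
\]
The next lemma bounds this supremum by polynomially many values of $\sJ$.

\begin{lemma}\label{lem:tube}
There is $C_*=C_*(\eps,r)$ such that, for large $\ell$, some set $E\subset\{e\in\R^\nu:|e|\le\delta/2\}$ with at most $\ell^{C_*}$ elements satisfies
\[
S(w)\le\ell^{C_*}\max_{e\in E}\sJ(w+e)\qquad\text{for all }w.
\]
\end{lemma}

\begin{proof}
A partial derivative of order $i$ acts on at most $i$ factors of $\sJ_{j,k}$, so it is bounded by $C_iB^\ell$. Choose an integer $R\ge r$ with $\eps R\ge\log B$. Let $P$ be the Taylor polynomial of $\sJ_{j,k}$ at $w$ of total degree $R$. In the tube, for $|\alpha|_1\le r$ and large $\ell$,
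\[
\delta^{|\alpha|_1}\|\partial^\alpha(\sJ_{j,k}-P)\|\le C\nu^{R+1}\delta^{R+1}B^\ell\le1.
\]
Take $E=\{\frac{\delta}{2R}\gamma:\gamma\in\mathbb{Z}_{\ge0}^\nu,\ |\gamma|_1\le R\}$, which has at most $(\nu+1)^R$ elements. Newton's interpolation formula reads
\[
P\Big(w+\frac{\delta}{2R}\xi\Big)=\sum_{|\gamma|_1\le R}\binom{\xi}{\gamma}P_\gamma ,
\]
where the forward differences $P_\gamma$ satisfy $\|P_\gamma\|\le2^R\max_{e\in E}\|P(w+e)\|$. Each polynomial $\binom\xi\gamma$ is a product of at most $R$ linear factors. It and its derivatives are bounded for $|\xi|\le2R$ by a constant depending only on $R$. Hence
\[
S(w)\le1+C(\nu+1)^R\Big(1+\max_{e\in E}\sJ(w+e)\Big),
\]
which proves the claim because $\sJ\ge1$.
\end{proof}

We will use $S$ through the following identity. For two sequences $Y,Y'$ put $a_{t_0}=Y_{t_0}-Y'_{t_0}$ and
\[
a_{t+1}=\big(Y_{t+1}-f_t(Y_t)\big)-\big(Y'_{t+1}-f_t(Y'_t)\big).
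\]
The mean value formula at each time gives
\begin{equation}\label{eq:duhamel}
Y_k-Y_k'=\sum_{j=t_0}^k\bar{\sJ}_{j,k}\,a_j,
\end{equation}
where $\bar{\sJ}_{j,k}$ is the average of $\sJ_{j,k}$ over the product of the segments $[Y'_t,Y_t]$, $j\le t<k$. If both sequences lie in the tube before time $k$, then $|Y_k-Y'_k|\le S(w)\sum_j|a_j|$. By induction on $k$, the sequence $Y$ therefore stays in the tube whenever $|Y'-w|+S(w)\sum_j|a_j|\le\delta$.

Now let $w=(z_t(x))_{t\in I}$ for a continuum rollout. Fix a smooth $\chi$, supported in the unit ball, with $\chi(0)=1$. Put $\chi_\ell(y)=\chi(\ell(y-x))$, so that $\|\chi_\ell\|_{\cH}\le C\ell^s$. For $e\in E$, define
\begin{equation}\label{eq:shift}
\psi_{t_0}=e_{t_0}\chi_\ell,\qquad \psi_{t+1}=\big(e_{t+1}-f_t(w_t+e_t)+f_t(w_t)\big)\chi_\ell .
\end{equation}
These fields have $\cH$-norm at most $C\delta\ell^s$, so they satisfy the hypotheses of Lemma \ref{lem:local} for large $\ell$. The resulting process has $z'_t(x)=w_t+e_t$ for all $t\in I$.

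\begin{lemma}\label{lem:moment}
Let $0<p_2<p_1$. If $\E\sJ(w)^{p_1}\le C\ell^2$, then $\E S(w)^{p_2}\le\ell^{C'}$ for large $\ell$, with $C'$ independent of $\ell$.
\end{lemma}

\begin{proof}
Choose $\theta<1$ with $\theta p_1>p_2$. By Lemma \ref{lem:tube}, Lemma \ref{lem:local} with \eqref{eq:shift}, and Markov's inequality,
\[
\Pb(S(w)\ge M)\le\sum_{e\in E}\Pb\big(\sJ(w+e)\ge M\ell^{-C_*}\big)
\le C_\theta\ell^{C_*}\Pb\big(\sJ(w)\ge M\ell^{-C_*}\big)^\theta\le\ell^CM^{-\theta p_1}.
\]
Integrate against $p_2M^{p_2-1}\,dM$ over $M\ge1$.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proposition}\label{prop:reg}
Let $0<p<s$ and $\Lambda(p)<0$. There is $p'\in(p,s)$ such that, for all large $N$ and all $t\ge t_*(N)$, uniformly in $z_0$,
\[
[U-I_NU]\le N^{-p'}.
\]
Here $U=G(z_t)$, where $G=\phi_t$, or $G=g$ if $T$ divides $t$.
\end{proposition}

\begin{proof}
Since $\Lambda(p_1)\le\Lambda(p)+(p_1-p)T\log B$ for $p_1>p$, we can choose
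\[
p<p'<p_2<p_1<\varsigma<s
\]
with $\Lambda(p_1)<0$ and with $\varsigma>1$ not an integer. Put $r=\lceil\varsigma\rceil$ and $\ell=\lceil C_0\log N\rceil$, where $C_0$ is chosen so that $e^{-c\ell}\le N^{-s}$ in Lemma \ref{lem:mixing}. Then choose $\eps>0$ with $p_2(1-\eps-\eps C_0)>p'$. For $t>\ell$, let $t_0$ be the least multiple of $T$ with $t_0\ge t-\ell$. Fix $x$ and $|h|\le N^{\eps-1}$, and use the notation of Appendix \ref{app:tube}, with $S=S(w)$.

\emph{Step 1: moments of $S$.}
We have $\sup_n\sM_n(p_1)<\infty$. Rounding the endpoints of a product inward to multiples of $T$ costs at most a factor $B^{2T}$. So, for $t\ge t_*(N)$, each product $J_{j,k}(x)$ with $j,k\in I$ has $p_1$th moment at most $C$. Lemma \ref{lem:moment} then gives
\begin{equation}\label{eq:theta}
\E\Theta^{p_2}\le(\log N)^CN^{-p_2(1-\eps-\eps C_0)},\qquad\text{where }\Theta=\ell^3\delta^{-1}S|h|.
\end{equation}

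\emph{Step 2: removing the distant past.}
Let $y$ solve $y_{j+1}=f_j(y_j)+\beta_{j+1}$ from the spatially constant field $y_{t_0}\equiv z_{t_0}(x)$. Then $y_j(x)=w_j$ for $j\in I$. By Lemma \ref{lem:mixing}(a), $[y_t-z_t]\le CN^{-s}$. It thus suffices to bound $\Delta_h^rG(y_t)(x)$.

Put $Z=\max_{j\in I}\|\beta_j\|_{C^\varsigma}$. By \eqref{eq:period}, we always have
\begin{equation}\label{eq:crude}
|\Delta_h^rG(y_t)(x)|\le C(1+Z|h|).
\end{equation}
By \eqref{eq:tails}, the event $Z>\ell$ contributes at most $CN^{-s}$ to the mean. On the event $Z\le\ell$, $\Theta>1$, the right side of \eqref{eq:crude} is at most $C\Theta^{p_2}$.

\emph{Step 3: the event $Z\le\ell$, $\Theta\le1$.}
Let $P_j(\xi)$ be the Taylor polynomial of degree $r-1$ of $\xi\mapsto\beta_j(x+\xi h)$ at zero. For $0\le\xi\le r$ and $1\le i\le r$,
\[
|\beta_j(x+\xi h)-P_j(\xi)|\le C\ell|h|^\varsigma,\qquad |P_j^{(i)}(\xi)|\le C\ell|h|^i .
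\]
Define $Y_{t_0}(\xi)=w_{t_0}$ and $Y_{j+1}(\xi)=f_j(Y_j(\xi))+P_{j+1}(\xi)$. Since $C\ell^2S|h|\le\delta$ for large $\ell$, comparison with $w$ in \eqref{eq:duhamel} shows that $Y(\xi)$ and $y(x+\xi h)$ both stay in the tube. Comparing them with each other gives
\begin{equation}\label{eq:taylor}
|y_t(x+\xi h)-Y_t(\xi)|\le C\ell^2S|h|^\varsigma\le C\Theta^\varsigma .
\end{equation}

We claim that
\begin{equation}\label{eq:derivs}
|Y_k^{(i)}(\xi)|\le C_i\frac{\delta}{\ell}\,\Theta^i,\qquad k\in I,\quad 1\le i\le r.
\end{equation}
The chain rule gives
\begin{equation}\label{eq:chain}
Y_k^{(1)}=\sum_{t_0<j\le k}\sJ_{j,k}(Y)P_j^{(1)}.
\end{equation}
Differentiate this identity $i-1$ more times. Each resulting term contains a partial derivative of $\sJ_{j,k}$ of some order $m$ with $0\le m\le i-1$, a factor $P_j^{(i_0)}$, and $m$ derivatives of coordinates of $Y$ of orders $i_1,\dots,i_m$. The integers $i_0,\dots,i_m$ are positive and sum to $i$. There are at most $C\ell^{m+1}$ terms for each $m$. By induction on $i$, their sum is at most
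\[
C\ell^{m+1}\cdot S\delta^{-m}\cdot\ell|h|^{i_0}\cdot\Big(\frac\delta\ell\Big)^m\Theta^{i-i_0}
=C\ell^2S|h|^{i_0}\Theta^{i-i_0}\le C\frac\delta\ell\,\Theta^i,
\]
where we used $\ell^3S/\delta\ge1$. This proves \eqref{eq:derivs}.

It follows that the $r$th derivative of $G(Y_t(\xi))$ is at most $C\Theta^r$. Together with \eqref{eq:taylor}, this gives $|\Delta_h^rG(y_t)(x)|\le C\Theta^\varsigma\le C\Theta^{p_2}$.

Combining the three events, $\E|\Delta_h^rU(x)|\le C\E\Theta^{p_2}+CN^{-s}$. Also $[U]\le C$, by \eqref{eq:tails} and (A2). The result follows from \eqref{eq:theta} and Lemma \ref{lem:approx}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Since the outputs are bounded, it suffices to consider large $N$. The continuum rollout is the rollout at resolution $N$ generated by the noise $\zeta+\eta$, where
\[
\eta_{t+1}=(\cK_t-\cK_t^N)v_t=\cK_t(v_t-I_Nv_t).
\]
By \eqref{eq:kernel} and Proposition \ref{prop:reg}, $\E\|\eta_{t+1}\|_{\cH}\le CN^{-p'}$ for $t\ge t_*(N)$.

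Let $n_1=\lceil C_0\log N\rceil$ and $mT\ge t_*(N)$. Let $\tilde u$ be the output after $n_1$ steps of a rollout at resolution $N$ started from $z_{mT}$. Lemma \ref{lem:girsanov}(a) and Lemma \ref{lem:mixing}(b) give, respectively,
\[
\sD(u_{m+n_1},\tilde u)\le Cn_1N^{-p'},\qquad \sD(\tilde u,u^N_{m+n_1})\le CN^{-s}.
\]
Therefore, for all large $n$ and uniformly in $z_0$,
\[
\sD(u_n,I_Nu_n^N)\le[u_n-I_Nu_n]+C(\log N)^d\,\sD(u_n,u_n^N)\le C(\log N)^{d+1}N^{-p'}.
\]
Since $p'>p$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Since $\|J_{0,n_0T}\|\le B^{n_0T}$, the hypothesis also holds for some $p_1\in(p,s)$. By the Markov property, $\Lambda(p_1)<0$ and $\E\|J_{j,k}(x)\|^{p_1}\le C$ for all $j\le k$. The proof of Proposition \ref{prop:reg} therefore applies to every $t>\ell$.

Let $z_0\in\cA$. For $1\le t\le\ell$, use the same proof with $t_0=1$ and $y=z$. The field $z_1$ satisfies the same $C^\varsigma$ tail bound as the drives. Include its norm in $Z$, and let $Y_1=P_1$ be its Taylor polynomial. This adds the term $j=t_0$ to \eqref{eq:duhamel} and \eqref{eq:chain} and changes none of the estimates. For $t=0$ the conclusion follows directly from Lemma \ref{lem:approx}(b).

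Thus Proposition \ref{prop:reg} holds on $\cA$ with $t_*(N)=0$, and the preceding proof covers all $n\ge n_1$. For $n<n_1$, apply Lemma \ref{lem:girsanov}(a) from time zero; no mixing is needed.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Put
\[
\cE_0(N)=\limsup_{n\to\infty}\ \sup_{z_0}\ [u_n-V_Nu_n].
\]
By Lemma \ref{lem:approx}(a), $\cE_0(N)\le C\cE(N)$. We prove Theorem \ref{thm:main}(ii) for $\cE_0$.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) when $\Lambda(p)>0$]
\emph{Step 1: a large Jacobian product.}
There is $a>0$ such that $\sM_{\ell/T}(p)>e^{2a\ell}$ for infinitely many multiples $\ell$ of $T$. Choose $\eps>0$ and $\theta\in(0,1)$ with
\begin{equation}\label{eq:params}
5\eps p\le a,\qquad (4+4p)\eps+p(\theta^{-1}-1)\log B\le a/2.
\end{equation}
Fix one such large $\ell$. There are arbitrarily large $t_0$, and corresponding $z_0,x$, for which $X=\|J_{t_0,t_0+\ell}(x)\|$ has $\E X^p\ge e^{2a\ell}$. Since $X\le B^\ell$, a dyadic decomposition gives a power of two $M\in[1,B^\ell]$ with
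\begin{equation}\label{eq:level}
\Pb(X\ge M)\ge e^{a\ell}M^{-p}.
\end{equation}
There are finitely many choices of $M$, so one value occurs for arbitrarily large $t_0$. Fix this value and such a $t_0$. Use the notation of Appendix \ref{app:tube}, with $r=1$. Put $h=1/M$ and $x'=x+(h,0,\dots,0)$. Since probabilities are at most one, \eqref{eq:level} and \eqref{eq:params} give $h\le\delta^5$.

\emph{Step 2: a small perturbation that is amplified.}
Suppose that $X\ge M$, so that $S=S(w)\ge M$. By Lemma \ref{lem:tube}, after increasing $C_*$, there are $e\in E$, times $j\le k$ in $I$ and a coordinate unit vector $\xi$ such that $w'=w+e$ satisfies
\[
|\sJ_{j,k}(w')\xi|\ge S\ell^{-C_*}.
\]
Let $\rho$ be the power of two with $\frac12\delta\ell^{-C_*-2}<S\rho\le\delta\ell^{-C_*-2}$. Define $Y_t=w'_t$ for $t<j$, and
\[
Y_j=w'_j+\rho\xi,\qquad Y_{t+1}=w'_{t+1}+f_t(Y_t)-f_t(w'_t)\quad(t\ge j).
\]
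By \eqref{eq:duhamel}, $Y$ stays in the tube around $w$, with $|Y-w'|\le S\rho$, and $Y_k-w'_k=\rho\,\bar{\sJ}_{j,k}\xi$. The first partial derivatives of $\sJ_{j,k}$ are at most $S/\delta$ in the tube. Hence
\[
\|\bar{\sJ}_{j,k}-\sJ_{j,k}(w')\|\le\nu\,\frac S\delta\,S\rho\le\tfrac12S\ell^{-C_*},
\]
and, for large $\ell$,
\begin{equation}\label{eq:separate}
|Y_k-w_k'|\ge\tfrac14\delta\ell^{-2C_*-2}\ge2\delta^2 .
\end{equation}
Since $1\le S\le CB^\ell$, the tuple $(e,j,k,\xi,\rho)$ takes at most $\ell^C$ values. So there is a deterministic tuple, with $\rho/h\le\delta$, for which \eqref{eq:separate} has probability at least $\ell^{-C}e^{a\ell}M^{-p}$.

\emph{Step 3: realizing the perturbation by the noise.}
Let $z'$ be the process of Lemma \ref{lem:local} for the fields $\psi_t$ in \eqref{eq:shift}. Let $z''$ be the process obtained by adding to $\psi_j$ the field
\[
y\mapsto\frac\rho h\,(x_1+h-y_1)\,\chi_\ell(y)\,\xi,
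\]
written in local coordinates near $x$. This field has $\cH$-norm at most $C\delta\ell^s$, so Lemma \ref{lem:local} applies to $z''$ too. It equals $\rho\xi$ at $x$ and vanishes at $x'$. Consequently, on $I$,
\[
z'(x)=w',\qquad z''(x)=Y,\qquad z'(x')=z''(x').
\]
When \eqref{eq:separate} holds, at least one of $z'_k,z''_k$ therefore differs by at least $\delta^2$ between $x$ and $x'$. Lemma \ref{lem:local} gives
\[
\Pb\big(|z_k(x)-z_k(x')|\ge\delta^2\big)\ge\ell^{-C}\big(e^{a\ell}M^{-p}\big)^{1/\theta}.
\]

\emph{Step 4: passing to the output.}
Let $mT<k\le(m+1)T$. By \eqref{eq:tails}, the drives in this period have Lipschitz constants at most $\ell$ outside an event of probability $Ce^{-c\ell^2}$. This event is negligible, since the last lower bound is at least $e^{-C\ell}$. Using \eqref{eq:period} and $h\le\delta^5$, we find for large $\ell$ that
\[
\Pb\big(|u_m(x)-u_m(x')|\ge2\delta^3\big)\ge\delta\,\big(e^{a\ell}M^{-p}\big)^{1/\theta}.
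\]
Put $N=\lceil\delta^4M\rceil\ge\delta^{-1}$. Since $u_m$ is bounded,
\[
|V_Nu_m(x)-V_Nu_m(x')|\le CNh\le\delta^3 .
\]
Hence $2[u_m-V_Nu_m]\ge\delta^4(e^{a\ell}M^{-p})^{1/\theta}$. This holds for arbitrarily large $m$ with the same $N$. By \eqref{eq:params},
\[
2N^p\cE_0(N)\ge\delta^{4+4p}e^{a\ell}M^{-p(\theta^{-1}-1)}\ge e^{a\ell/2}.
\]
Let $\ell\to\infty$ along the chosen sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) when $p>s$]
Suppose that $\cE_0(N)=O(N^{-p})$, and fix an integer $r>p$. By Lemma \ref{lem:approx}(c), for $|h|=2^{-j}$,
\begin{equation}\label{eq:inverse}
\limsup_{n\to\infty}[\Delta_h^ru_n]\le C|h|^p.
\end{equation}

Since $g$ is not constant, there are a ball $O$ and a unit vector $\xi$ such that $|g(y+\rho\xi)-g(y)|\ge c\rho$ for $y\in O$ and small $\rho>0$. The variable $z_{nT}(x)-\zeta_{nT}(x)$ is independent of $\zeta_{nT}$, and its first moment is bounded by \eqref{eq:tails}. Thus $\Pb(z_{nT}(x)\in O)\ge c$ for all $n\ge1$.

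Add to $\zeta_{nT}$ the field $\eta=c_0|h|^s\chi(2(\cdot-x)/|h|)\,\xi$, with $c_0$ independent of $h$ and so small that $\|\eta\|_{\cH}\le1$. For small $h$, this leaves $u_n$ unchanged at $x+h,\dots,x+rh$. With probability at least $c$, it changes $u_n(x)$ by at least $c|h|^s$. On that event, the original or the modified output has $|\Delta_h^ru_n(x)|\ge c|h|^s/2$. By Lemma \ref{lem:girsanov}(b), the original output has this property with probability bounded below. Therefore $[\Delta_h^ru_n]\ge c|h|^s$ for all $n\ge1$, which contradicts \eqref{eq:inverse} as $h\to0$.
\end{proof}

\section{Proof of Corollary \ref{cor:climate}}

By Lemma \ref{lem:mixing}(b) and the Markov property, $\sD(u_n^N,u_{n+k}^N)\le Ce^{-cn}$ for $N_0\le N\le\infty$ and all $k$. Since $\mathsf W_1\le\sD$ and the Wasserstein space over $L^1$ is complete, the laws converge at this rate. The same lemma shows that the limits do not depend on $z_0$. By \eqref{eq:lebesgue}, the laws of $I_Nu_n^N$ converge too. Passing to the limit gives $\mathsf W_1(\pi,\pi_N)\le\cE(N)$.

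Suppose that the biases are constant. Then a translate of a continuum rollout has the law of the rollout from the translated initial state. By Lemma \ref{lem:mixing}(b), the quantity $\E|u_n(x)-V_Nu_n(x)|$ is independent of $x$ and $z_0$ up to $Ce^{-cn}$. Hence
\[
\cE_0(N)=\int\|u-V_Nu\|_{L^1}\,\pi(du)\le C\,\mathsf W_1(\pi,\pi_N),
\]
where the inequality holds because $1-V_N$ is bounded on $L^1$ and vanishes on the support of $\pi_N$. Since $\kappa>0$, we are not in the degenerate case. Theorem \ref{thm:main}(i) and the lower bounds for $\cE_0$ in Appendix \ref{app:lower} give the order $\min\{s,\kappa\}$. \qed

\end{document}
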